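# Sharp Sensitivity for Private Geodesic Regression: Rauch Comparison Beyond Conjugate Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise used to sanitise the parameters of geodesic regression is calibrated through bounds on Jacobi fields. The available analysis assumes sectional curvature between $\kappa_l$ and $\kappa_h$, yet its bounds involve $\kappa_l$ alone. They come from Rauch's theorem, which stops at the first conjugate point. We determine exactly how far Rauch's upper bounds extend. In dimension at least three, they hold on all such manifolds if and only if $(\kappa_h-\kappa_l)\|H\|^2\le1$, where $H$ is an explicit one-dimensional integral operator. For curvature in $[-1,\kappa_h]$, the shooting-vector bound holds at all lengths precisely when $\kappa_h\le3$. For curvature in $[0,1]$, the footpoint bound holds precisely up to the first zero of the Bessel function $\mathsf J_0$. We also find the worst-case sensitivity within a factor of three for every curvature interval and every length. It grows exponentially even under arbitrarily tight positive pinching, and the noise of the K-Norm Gradient mechanism must grow with it.

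## 1. Introduction and Motivation

Geodesic regression (Fletcher, 2011) describes a trend in manifold-valued data by a footpoint and a shooting vector. When the data are measurements on people, such as anatomical shapes, one would like to publish these parameters under differential privacy (DP; Dwork et al., 2006). This requires knowing how much influence a single record can have.

On a manifold, that influence depends on curvature. Reimherr et al. (2021) established this for the Fréchet mean, and Soto et al. (2022) carried the K-Norm Gradient mechanism (KNG; Reimherr and Awan, 2019) over to manifolds. More recent work treats private inference (Jiang et al., 2026) and diffusion mechanisms (Chang et al., 2026). Kulkarni and Soto (2025) applied KNG to geodesic regression, reducing its sensitivities to the sizes of two kinds of Jacobi field.

Kulkarni and Soto assume curvature between $\kappa_l$ and $\kappa_h$, but $\kappa_h$ is absent from their sensitivity formulas. In particular, every nonnegatively curved manifold receives the Euclidean sensitivity. The formulas come from Rauch's theorem, which covers geodesics without conjugate or focal points. KNG, however, evaluates the gradient at every geodesic it might release, and a restriction on the data does not keep those geodesics short. So for which curvature intervals and which lengths are the formulas true, and what replaces them when they fail?

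The best sufficient condition we know of that uses only the two curvature bounds is due to Karcher (1977; see also Buser and Karcher, 1981). It extends Rauch's upper bound to a range determined by $(\kappa_l+\kappa_h)/2$. The same range appears in the second-order estimates of Lezcano-Casado (2020). Some restriction is necessary, since Jacobi fields can grow exponentially in positive curvature (see, for instance, Knieper and Weiss, 1994).

In this paper we give a necessary and sufficient condition for Rauch's upper bounds (Theorem 3.5) and determine their growth once they fail (Theorem 3.6). We show that these quantities give both the optimal sensitivity constant and, up to an absolute factor, the smallest admissible KNG noise scale (Theorem 3.3). Table 1 lists the main special cases.

| Curvature | Bound | Karcher's condition | Exact condition, dimension $\ge3$ |
|---|---|---|---|
| $[-1,\kappa_h]$, all lengths | shooting vector | $\kappa_h\le1$ | $\kappa_h\le3$ |
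| $[-1,\kappa_h]$, all lengths | footpoint | $\kappa_h\le1$ | $\kappa_h\le\theta\approx2.48$ |
| $[0,1]$, length $\rho$ | shooting vector | $\rho\le\pi\sqrt2\approx4.443$ | $\rho\le j_*\approx5.255$ |
| $[0,1]$, length $\rho$ | footpoint | $\rho\le\pi/\sqrt2\approx2.221$ | $\rho\le j_0\approx2.405$ |

*Table 1. Range of validity of Rauch's upper bounds. Section 4 defines the constants and proves enclosures for $\theta$ and $j_*$. The decimals for these two are Rayleigh–Ritz approximations and are not used in any proof.*

## 2. Background and Notation

### 2.1 Riemannian Manifolds

Manifolds are smooth, connected and complete, of dimension $d$. Suppose all sectional curvatures lie in $[\kappa_l,\kappa_h]$, where $\kappa_l<\kappa_h$, and put
$$a=\frac{\kappa_h+\kappa_l}{2},\qquad b=\frac{\kappa_h-\kappa_l}{2}.$$
In a parallel orthonormal frame along a unit-speed geodesic, a normal Jacobi field is an $\mathbb R^{d-1}$-valued solution of
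$$J''+R(t)J=0. \tag{1}$$
Here $R(t)$ is a smooth family of symmetric matrices with spectrum in $[\kappa_l,\kappa_h]$. We call any family with these properties a *profile*.

A solution has *type $p$* if $|J(0)|=1$ and $J'(0)=0$. It has *type $v$* if $J(0)=0$ and $|J'(0)|=1$. The symbol $\bullet$ stands for either type. Let $C_\kappa$ and $S_\kappa$ solve $z''+\kappa z=0$ with initial data $(1,0)$ and $(0,1)$, and write
$$z_p=C_{\kappa_l},\qquad z_v=S_{\kappa_l}.$$
We recall the classical results for comparison only; see Cheeger and Ebin (1975) for the first.

**Theorem 2.1 (Rauch, Berger; Karcher).** *A field of type $\bullet$ satisfies $|J(\rho)|\le z_\bullet(\rho)$ in either of the following cases.*

1. *No field of that type along the geodesic vanishes in $(0,\rho)$.*
2. *The function $C_a$ (for type $p$) or $S_a$ (for type $v$) is positive on $(0,\rho)$.*

### 2.2 Geodesic Regression

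A dataset $D$ consists of $n\ge2$ records $(x_i,y_i)\in[0,1]\times\mathcal M$. The regression energy is
$$E(p,v;D)=\frac1{2n}\sum_i\operatorname{dist}(\operatorname{Exp}(p,x_iv),y_i)^2.$$
Its gradients involve the residuals $\varepsilon_i=\operatorname{Log}(\operatorname{Exp}(p,x_iv),y_i)$, which Kulkarni and Soto bound in norm by $\tau$.

To have this bound at every candidate $(p,v)$, we clip, as in Huber-type geodesic regression (Shin and Oh, 2022). Let $\varepsilon_i^\tau$ be $\varepsilon_i$ shortened to length $\tau$ if it is longer, and let it be zero if $y_i$ is in the cut locus of the prediction. Set
$$\nabla_p^\tau E=-\frac1n\sum_i d_p\operatorname{Exp}(p,x_iv)^\dagger\varepsilon_i^\tau,\qquad 
\nabla_v^\tau E=-\frac1n\sum_i x_i\,d_v\operatorname{Exp}(p,x_iv)^\dagger\varepsilon_i^\tau ,$$
where $\dagger$ denotes the adjoint. These are the ordinary gradients whenever no residual is altered.

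The derivative $d_p$ moves the footpoint while transporting the vector in parallel, and $d_v$ differentiates in the second argument. For $\|v\|=r>0$, both $d_p\operatorname{Exp}(p,v)$ and $d_v\operatorname{Exp}(p,v)$ act isometrically on the direction of the geodesic. They send a unit normal vector to $J(r)$ with $J$ of type $p$, and to $J(r)/r$ with $J$ of type $v$, respectively.

### 2.3 Differential Privacy

Write $D\sim D'$ when two datasets differ in one record.

**Definition 2.2.** A mechanism with output laws $P_D$ is *$\epsilon$-DP* if $P_D(O)\le e^\epsilon P_{D'}(O)$ for all $D\sim D'$ and all measurable sets $O$.

We use KNG to draw both parameters at once from a public set $\Theta\subset T\mathcal M$. The reference measure is Riemannian volume on the base times Lebesgue measure on the fibres. The density is proportional to $e^{-\Phi}$, where
$$\Phi(p,v;D)=\frac{\|\nabla_p^\tau E(p,v;D)\|}{\sigma_p}+\frac{\|\nabla_v^\tau E(p,v;D)\|}{\sigma_v}. \tag{2}$$
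The sensitivities are
$$\Delta_\bullet=\sup_{(p,v)\in\Theta}\ \sup_{D\sim D'}\|\nabla^\tau_\bullet E(p,v;D)-\nabla^\tau_\bullet E(p,v;D')\|.$$

## 3. Sensitivity Analysis

We make two assumptions.

**Assumption 3.1.** *The sectional curvatures of $\mathcal M$ lie in $[\kappa_l,\kappa_h]$.*

**Assumption 3.2.** *The output set is $\Theta=\{(p,v):p\in U,\ \|v\|<\rho\}$, for a public nonempty bounded open set $U\subset\mathcal M$ and a public length $\rho$.*

Let $N_\bullet(r)$ be the supremum of $|J(r)|$ over fields of type $\bullet$ on all $d$-manifolds satisfying Assumption 3.1. Define
$$A_p(\rho)=\sup_{0<r\le\rho}\max\{1,N_p(r)\},\qquad A_v(\rho)=\sup_{0<r\le\rho}\max\{1,N_v(r)/r\}.$$
By Section 2.2, $A_\bullet(\rho)$ is the supremum of $\|d_\bullet\operatorname{Exp}(p,v)\|$ over these manifolds and over $\|v\|\le\rho$.

The bounds of Kulkarni and Soto read $\Delta_\bullet\le2\tau\bar A_\bullet(\rho)/n$, with length bound $\rho=2(\tau_m+\tau)$ for data radius $\tau_m$, and with
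$$\bar A_p(\rho)=C_\kappa(\rho),\qquad \bar A_v(\rho)=\frac{S_\kappa(\rho)}{\rho},\qquad \kappa=\min\{\kappa_l,0\}. \tag{3}$$
We first show that $A_\bullet$ is the right quantity to compare with (3). The upper bound below is their reduction to Jacobi fields.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2,*
$$\Delta_\bullet\le\frac{2\tau}{n}A_\bullet(\rho),$$
*and the mechanism (2) with $\sigma_\bullet=4\tau A_\bullet(\rho)/(n\epsilon_\bullet)$ is $(\epsilon_p+\epsilon_v)$-DP.*

*Conversely, let $0<c<A_\bullet(\rho)$. There are $\mathcal M$ and $U$ satisfying the assumptions such that, for all sufficiently small $\tau$, we have $\Delta_\bullet>2c\tau/n$, and the mechanism is not $\epsilon$-DP if $\sigma_\bullet\le c\tau/(2n\epsilon)$.*

*Proof.* Each record contributes a vector of norm at most $\tau A_\bullet/n$ to $\nabla^\tau_\bullet E$, which gives the first bound. With the stated scales, replacing a record changes $\Phi$ by at most $(\epsilon_p+\epsilon_v)/2$. The logarithm of the normalising constant changes by at most the same amount, and privacy follows.

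For the converse, choose $\mathcal M$ and $(p,v)$ with $\|d_\bullet\operatorname{Exp}(p,v)\|>c$. By continuity we may take $\|v\|<\rho$. Let $U$ contain $p$, put $q=\operatorname{Exp}(p,v)$, and choose a unit vector $u\in T_q\mathcal M$ with $\|d_\bullet\operatorname{Exp}(p,v)^\dagger u\|>c$. Let $\tau$ be less than both $\rho-\|v\|$ and the injectivity radius at $q$, and set $y_\pm=\operatorname{Exp}(q,\pm\tau u)$.

Write $D(y)$ for the dataset with $n-1$ records $(0,p)$ and one record $(1,y)$. Comparing $D(y_+)$ and $D(y_-)$ at $(p,v)$ gives $\Delta_\bullet>2c\tau/n$.

Since $\operatorname{dist}(p,y_+)<\rho$, there is $(p,v_1)\in\Theta$ with $\operatorname{Exp}(p,v_1)=y_+$. Consider
$$\Phi(\cdot\,;D(y_+))-\Phi(\cdot\,;D(q)).$$
At $(p,v)$ its second term vanishes, and its value exceeds $c\tau/(n\sigma_\bullet)$. At $(p,v_1)$ its first term vanishes, and its value is at most zero. It is continuous at both points, because no response lies in the cut locus of its prediction there. Under $\epsilon$-DP this function is almost everywhere within $\epsilon$ of a constant. Hence $c\tau/(n\sigma_\bullet)<2\epsilon$. ∎

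The next lemma turns the computation of $N_\bullet$ into a problem about equation (1). It is proved in Appendix A.

**Lemma 3.4.** *Let $d\ge3$, or let $d=2$ and $\kappa_l<0$. Then $N_\bullet(\rho)$ is the supremum of $|J(\rho)|$ over solutions of (1) of type $\bullet$ for all profiles on $[0,\rho]$. It is unchanged if the manifolds are required to have curvature in the open interval $(\kappa_l,\kappa_h)$. If $d\ge3$ and $\kappa_h>0$, they may also be required to be diffeomorphic to the sphere.*

We can now give the exact range of Rauch's upper bounds. Write $S=S_{\kappa_l}$ and $z=z_\bullet$, and suppose $z>0$ on $(0,\rho]$. This is automatic when $\kappa_l\le0$. Define an operator $H=H_{\bullet,\rho}$ on $L^2(0,\rho)$ by
$$(Hg)(t)=\int_0^t\left(\frac{z(s)}{z(t)}\right)^{3/2}\left(\frac{S(\rho-t)}{S(\rho-s)}\right)^{1/2}g(s)\,ds. \tag{4}$$
Its kernel is bounded and depends on neither $\kappa_h$ nor $d$.

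**Theorem 3.5.** *Let $d\ge3$ and $z_\bullet>0$ on $(0,\rho]$. Then $N_\bullet(\rho)=z_\bullet(\rho)$ if*
$$(\kappa_h-\kappa_l)\,\|H_{\bullet,\rho}\|^2\le1, \tag{5}$$
*and $N_\bullet(\rho)>z_\bullet(\rho)$ otherwise. The norm $\|H_{\bullet,\rho}\|$ is nondecreasing in $\rho$.*

*Proof.* We first derive an identity that remains valid across conjugate points. Put $B=R-\kappa_lI$, so that $0\le B\le2bI$, and let $f=J/z$. For either type, $f$ is smooth on $[0,\rho]$, with $|f(0)|=1$ and $f'(0)=0$. Equation (1) becomes
$$(z^2f')'=-z^2Bf,\qquad\text{so}\qquad f'(t)=-z(t)^{-2}\int_0^tz^2Bf\,ds. \tag{6}$$
It follows that
$$\big(z^2(|f|^2)'\big)'=2z^2\big(|f'|^2-\langle Bf,f\rangle\big).$$
Integrating twice and exchanging the integrals gives
$$|f(\rho)|^2-1=2\int_0^\rho G\,\big(|f'|^2-\langle Bf,f\rangle\big)\,dt,\qquad G(t)=z(t)^2\int_t^\rho z^{-2}\,ds. \tag{7}$$
The function $G/z$ solves $y''+\kappa_ly=0$ with $y(\rho)=0$ and $y'(\rho)=-1/z(\rho)$. Therefore
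$$G(t)=\frac{z(t)S(\rho-t)}{z(\rho)}.$$

Set $g=\sqrt G\,Bf$. By (4) and (6), $\sqrt G\,f'=-Hg$, where $H$ acts on each coordinate. Also $B^2\le2bB$, so $|Bf|^2\le2b\langle Bf,f\rangle$. (This is the sector inequality familiar from absolute stability theory.) Substituting into (7),
$$\frac{|J(\rho)|^2}{z(\rho)^2}-1\ \le\ 2\left(\|Hg\|_{L^2}^2-\frac{\|g\|_{L^2}^2}{2b}\right). \tag{8}$$
Equality holds whenever $B(t)/(2b)$ is an orthogonal projection for all $t$.

If (5) holds, the right side of (8) is nonpositive, so $N_\bullet(\rho)\le z(\rho)$. Constant curvature $\kappa_l$ attains this value.

Now suppose (5) fails. By density there is a real function $\beta\in C_c^\infty(0,\rho)$ such that $g_0=\sqrt G\,\beta$ satisfies
$$\|Hg_0\|_{L^2}^2>\frac{\|g_0\|_{L^2}^2}{2b}.$$
Let $\phi$ be the solution of $(z^2\phi')'=-z^2\beta$ that vanishes near $0$, and put $\vartheta=\beta/(2b)-\phi$. Since $d\ge3$, there are orthonormal vectors $e_1,e_2\in\mathbb R^{d-1}$. For small $\eta$, define
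$$u_\eta=\sin(\eta\vartheta)\,e_1+\cos(\eta\vartheta)\,e_2,\qquad B_\eta=2b\,u_\eta u_\eta^\top .$$
Then $\kappa_lI+B_\eta$ is a profile for which (8) is an equality.

Let $f_\eta$ be the corresponding solution with $f_\eta(0)=e_1$. It is smooth in $(t,\eta)$, and $f_0\equiv e_1$. Writing $f_\eta=e_1+\eta\dot f+O(\eta^2)$, we have
$$B_\eta f_\eta=2b\eta\,\big(\vartheta+\langle\dot f,e_2\rangle\big)e_2+O(\eta^2).$$
Thus $(z^2\dot f')'=-2bz^2(\vartheta+\langle\dot f,e_2\rangle)e_2$. In terms of $z\dot f$, this is a regular linear equation with zero initial data, so its solution is unique. By the choice of $\vartheta$, that solution is $\dot f=\phi e_2$.

Hence $g=\eta g_0e_2+O(\eta^2)$ uniformly on $[0,\rho]$. Equality in (8) gives
$$|f_\eta(\rho)|^2-1=2\eta^2\left(\|Hg_0\|_{L^2}^2-\frac{\|g_0\|_{L^2}^2}{2b}\right)+O(\eta^3),$$
which is positive for small $\eta\ne0$. Lemma 3.4 now gives $N_\bullet(\rho)>z(\rho)$.

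Finally, $(S'/S)'=-1/S^2<0$, so $S(\rho-t)/S(\rho-s)$ increases with $\rho$ when $s<t$. The nonnegative kernel in (4) and its domain both increase with $\rho$, so the norm cannot decrease. ∎

When $\kappa_l\le0$, the functions in (3) are nondecreasing and at least one. Theorem 3.5 therefore says, for $d\ge3$, that
$$A_\bullet(\rho)=\bar A_\bullet(\rho)\quad\Longleftrightarrow\quad(\kappa_h-\kappa_l)\|H_{\bullet,\rho}\|^2\le1, \tag{9}$$
and that $A_\bullet(\rho)>\bar A_\bullet(\rho)$ otherwise.

The proof shows that the comparison is broken by a rotating direction of high curvature. A rotating profile also gives the fastest possible growth. The upper bound in the next theorem is a standard rescaled-energy estimate, of the kind used for entropy bounds by Paternain and Petean (2003). The point is that it is attained up to a constant.

**Theorem 3.6.** *Let $d\ge3$ and $\kappa_h+3\kappa_l\ge0$. Put*
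$$\lambda=\frac{\kappa_h-\kappa_l}{\sqrt{8(\kappa_h+\kappa_l)}},\qquad F_p(\rho)=\max\{1,\sinh\lambda\rho\},\qquad F_v(\rho)=\max\left\{1,\frac{\sinh\lambda\rho}{\sqrt a\,\rho}\right\}.$$
*Then, for every $\rho>0$,*
$$F_\bullet(\rho)\le A_\bullet(\rho)\le3F_\bullet(\rho).$$

*Proof.* The hypothesis says $b\le2a$. Thus $a>0$ and $\lambda=b/(2\sqrt a)\le\sqrt a$.

For the upper bounds, let $W=|J'|^2+a|J|^2$. Then
$$W'=2\langle J',(aI-R)J\rangle\le2b|J||J'|\le2\lambda W.$$
Let $0<r\le\rho$. For type $p$ we have $W(0)=a$, so
$$|J(r)|\le e^{\lambda r}\le1+2\sinh\lambda r\le3F_p(\rho).$$
For type $v$ we have $W(0)=1$, so $|J'(t)|\le e^{\lambda t}$ and $|J(t)|\le e^{\lambda t}/\sqrt a$. If $\sqrt a\,r\le1$, the first inequality gives $|J(r)|/r\le e<3$. Otherwise the second gives
$$\frac{|J(r)|}{r}\le1+\frac{2\sinh\lambda r}{\sqrt a\,r}\le3F_v(\rho),$$
because $\sinh(x)/x$ is increasing.

For the lower bounds, identify a plane in $\mathbb R^{d-1}$ with $\mathbb C$, and let $\zeta=\lambda+i\sqrt{a-\lambda^2}$. Then
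$$|\zeta|^2=a,\qquad\zeta^2+a=2\lambda\zeta,\qquad|2\lambda\zeta|=b.$$
Take $J(t)=\cosh\zeta t$ for type $p$, and $J(t)=\sinh(\zeta t)/\zeta$ for type $v$. Both $|\cosh\zeta t|$ and $|\sinh\zeta t|$ are at least $\sinh\lambda t$. In particular $J(t)\ne0$ for $t>0$, and $J/\bar J$ extends smoothly to $t=0$. Define
$$R(t)\xi=a\xi-2\lambda\zeta\,\frac{J(t)}{\overline{J(t)}}\,\bar\xi\qquad(\xi\in\mathbb C),$$
and let $R=aI$ on the orthogonal complement of the plane.

For $c\in\mathbb C$, the real-linear map $\xi\mapsto c\bar\xi$ is symmetric with eigenvalues $\pm|c|$. So $R$ has eigenvalues $a\pm b$ on the plane and is a profile. Moreover $RJ=(a-2\lambda\zeta)J=-\zeta^2J=-J''$. By Lemma 3.4,
$$N_p(\rho)\ge\sinh\lambda\rho,\qquad N_v(\rho)\ge\frac{\sinh\lambda\rho}{\sqrt a}.$$
These give $A_\bullet\ge F_\bullet$. ∎

## 4. Explicit Thresholds

We now evaluate (9) for the two cases in (3), and then treat surfaces.

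### 4.1 Nonnegative Curvature

Let $j_0$ be the first positive zero of $\mathsf J_0$. Let $j_*=1/\|H_{v,1}\|$, computed with $\kappa_l=0$.

**Corollary 4.1.** *Let $d\ge3$ and $\kappa_l=0$. Then*
$$A_p(\rho)=1\iff\rho\sqrt{\kappa_h}\le j_0,\qquad A_v(\rho)=1\iff\rho\sqrt{\kappa_h}\le j_*.$$
*Moreover $128/5\le j_*^2\le28$.*

*Proof.* Rescaling (4) gives $\|H_{\bullet,\rho}\|=\rho\|H_{\bullet,1}\|$, so take $\rho=1$. We use the Schur test: if the kernel is nonnegative and positive functions $g,h$ satisfy $Hg\le c_1h$ and $H^*h\le c_2g$, then $\|H\|^2\le c_1c_2$.

For type $p$ the kernel is $\sqrt{(1-t)/(1-s)}$. Take
$$g=\sqrt{1-t}\;\mathsf J_1(j_0(1-t)),\qquad h=\sqrt{1-t}\;\mathsf J_0(j_0(1-t)),$$
which are positive on $(0,1)$. The identities $\mathsf J_0'=-\mathsf J_1$ and $(x\mathsf J_1)'=x\mathsf J_0$ give $Hg=h/j_0$ and $H^*h=g/j_0$. Thus $j_0^{-2}$ is an eigenvalue of $H^*H$, and the Schur test gives $\|H\|=1/j_0$.

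For type $v$, take $g=t^{3/2}(1-t)^{3/2}$ and $h=t^{3/2}(1-t)^{1/2}$. Direct integration gives
$$Hg=\left(\frac t4-\frac{t^2}5\right)h\le\frac5{64}h,\qquad H^*h=\frac g2.$$
So $\|H\|^2\le5/128$. Since $\|g\|^2=1/140$ and $\|h\|^2=1/20$, we also have $\|H\|^2\ge\|H^*h\|^2/\|h\|^2=1/28$. The equivalences follow from (9). ∎

A strictly positive lower curvature bound does not restore the Euclidean sensitivity at all lengths. Theorem 3.6 gives $\lambda>0$ whenever $0<\kappa_l<\kappa_h$.

### 4.2 A Negative Lower Curvature Bound

Rescale the metric so that $\kappa_l=-1$. Define
$$\theta=\inf_{0\ne\psi\in C_c^\infty(0,\infty)}\frac{\int_0^\infty(\psi'^2+V\psi^2)\,dt}{\int_0^\infty\psi^2\,dt},\qquad V(t)=\frac34(5\tanh t-3)(\tanh t+1).$$

**Corollary 4.2.** *Let $d\ge3$ and $\kappa_l=-1$.*

1. *$A_v(\rho)=\sinh(\rho)/\rho$ for all $\rho$ if and only if $\kappa_h\le3$.*
2. *$A_p(\rho)=\cosh\rho$ for all $\rho$ if and only if $\kappa_h\le\theta$. Moreover $2\le\theta\le43/17$.*
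3. *If $\kappa_h\le3$, then $\cosh\rho\le A_p(\rho)\le e^\rho$ for all $\rho$.*

*Proof.* As $\rho\to\infty$, the kernel in (4) increases to
$$\big(z(s)/z(t)\big)^{3/2}e^{-(t-s)/2}.$$
Let $H_\infty$ be the operator on $L^2(0,\infty)$ with this kernel for $s<t$. By monotone convergence, $\sup_\rho\|H_{\bullet,\rho}\|=\|H_\infty\|$.

For $z=\sinh$, we have $z(s)/z(t)\le e^{-(t-s)}$. The kernel is then at most $e^{-2(t-s)}$, and Young's inequality gives $\|H_\infty\|\le1/2$. So (5) holds for all $\rho$ when $\kappa_h\le3$. When $\kappa_h>3$, the exponent in Theorem 3.6 satisfies
$$\lambda^2=1+\frac{(\kappa_h-3)^2}{8(\kappa_h-1)}>1,$$
so the bound fails for large $\rho$. This proves part 1.

For $z=\cosh$, the kernel is at most $e^{-(t-s)/2}$, so $H_\infty$ is bounded. The function $\psi=H_\infty g$ is the solution of
$$\psi'+w\psi=g,\qquad\psi(0)=0,\qquad w=\tfrac12(1+3\tanh t).$$
Hence $H_\infty$ maps $L^2$ bijectively onto the Sobolev space $W_0^{1,2}(0,\infty)$. Integration by parts gives $\|g\|^2=\int(\psi'^2+(w^2-w')\psi^2)\,dt$, and $w^2-w'=1+V$. Therefore $\|H_\infty\|^{-2}=1+\theta$, which gives the equivalence in part 2.

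For the enclosure, the positive function $\psi_0=\sinh t/\cosh^{7/4}t$ satisfies
$$-\psi_0''+V\psi_0=Q\psi_0,\qquad Q=2+\tfrac32\tanh t-\tfrac{17}{16}\tanh^2t\in\left[2,\tfrac{43}{17}\right].$$
Using $\psi_0\in W_0^{1,2}$ as a test function gives $\theta\le43/17$. For $\psi\in C_c^\infty(0,\infty)$, the identity
$$\int(\psi'^2+V\psi^2)\,dt=\int\psi_0^2\big((\psi/\psi_0)'\big)^2dt+\int Q\psi^2\,dt$$
gives $\theta\ge2$.

For part 3, apply the energy estimate in the proof of Theorem 3.6 to the interval $[-1,3]$, where $\lambda=1$. Hyperbolic space gives the lower bound. ∎

Part 1 has a purely geometric reading. Identify $T_p\mathcal M$ with hyperbolic space through normal coordinates. If the curvature lies in $[-1,3]$, then $\operatorname{Exp}(p,\cdot):\mathbb H^d\to\mathcal M$ is globally $1$-Lipschitz. In other words, Toponogov's hinge inequality holds without requiring either side of the hinge to be minimising. For $d\ge3$, the number $3$ cannot be increased.

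Theorem 3.6 and Corollary 4.2 together determine $A_p$ and $A_v$ within a factor of three, for all $\kappa_l<\kappa_h$, all $\rho$, and all $d\ge3$.

### 4.3 Surfaces

On a surface there is only one normal direction, so the curvature cannot rotate and the thresholds are larger.

**Proposition 4.3.** *Let $d=2$, $\kappa_l=-1$ and $\kappa_h=\nu^2$ with $\nu>0$. Put*
$$\alpha_p=\nu\,e^{-\pi/(2\nu)},\qquad\alpha_v=\tfrac12\sqrt{1+\nu^2}\;e^{-(\pi-\arctan\nu)/\nu}.$$
*Then $A_\bullet(\rho)=\bar A_\bullet(\rho)$ for all $\rho$ if and only if $\alpha_\bullet\le1$.*

The proof is in Appendix B. Both expressions increase with $\nu$. The thresholds are $\kappa_h\approx4.44$ for the footpoint and $\kappa_h\approx11.18$ for the shooting vector.

## 5. Discussion

For $d\ge3$ and $\kappa_l\le0$, the upper curvature bound has no effect on the worst-case sensitivity while (5) holds, and it strictly increases that sensitivity as soon as (5) fails. For any $\kappa_l$, once $\kappa_h+3\kappa_l>0$, it also changes the exponential rate. By Theorem 3.3, KNG calibrated with (3) then has a worst-case privacy loss that exceeds its nominal budget by a factor exponential in $\rho$.

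The three spaces in the experiments of Kulkarni and Soto are the round sphere, Kendall's planar shape space and the positive definite matrices. All are symmetric spaces. There $R(t)$ is constant, and diagonalising it shows that (3) bounds the derivatives of the exponential map at every length. This is a consequence of symmetry. Kendall's space has curvature in $[1,4]$, whereas the worst-case footpoint factor for that interval is at least $\sinh(3\rho/\sqrt{40})$.

Our lower bounds concern KNG in the footpoint and shooting-vector parametrisation, and they do not rule out other mechanisms. The manifolds that witness them may depend on $\rho$. Outside the range (5), we know the sensitivity only up to a constant factor. Its exact value would also give the length at which $A_\bullet$ first exceeds one when $\kappa_l>0$, which we have not determined. Finally, the extremal profiles rotate along the geodesic, so a bound on the covariant derivative of the curvature tensor might interpolate between our results and the symmetric case.

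## Appendix A. Realising Curvature Profiles

We prescribe the curvature along one geodesic while keeping the curvature bounds everywhere. The logarithmic cutoff used for this is the standard device behind Gromov's local flexibility lemma (see Bär and Hanke, 2022).

*Proof of Lemma 3.4.* Every geodesic supplies a profile. Conversely, solutions of (1) depend continuously on $R$, and $R$ is the limit of $(1-s)R+saI$ as $s\downarrow0$. It therefore suffices to realise any profile whose spectrum lies in $(\kappa_l,\kappa_h)$.

Extend such a profile, keeping this property, to a compact interval $\mathcal I$ containing $[0,\rho]$ in its interior. Choose $\kappa_0\in(\kappa_l,\kappa_h)$, taking it positive if $d\ge3$ and $\kappa_h>0$, and negative otherwise. Choose $m>0$ so that $\kappa_0$ and all the spectra lie in $[\kappa_l+3m,\kappa_h-3m]$.

We need a complete manifold $(\mathcal M,\mathsf g)$ with sectional curvature $|K-\kappa_0|\le m$ and an injective unit-speed geodesic $\gamma$. If $\kappa_0<0$, use hyperbolic space of curvature $\kappa_0$. If $\kappa_0>0$, use the ellipsoid
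$$\left\{(w_1,w_2,x)\in\mathbb C^2\times\mathbb R^{d-3}:\ \frac{|w_1|^2+|x|^2}{r_1^2}+\frac{|w_2|^2}{r_2^2}=1\right\},$$
with $r_1,r_2$ close to $\kappa_0^{-1/2}$ and $r_1/r_2$ irrational. The curve
$$\gamma(t)=2^{-1/2}\big(r_1e^{it/r_1},\,r_2e^{it/r_2},\,0\big)$$
is injective and has unit speed. Its acceleration is normal to the ellipsoid, so it is a geodesic.

Take Fermi coordinates $(t,y)$ on a tube around $\gamma(\mathcal I)$, and let $R_0(t)$ be the profile of $\gamma$. Let $\eta(t)\in[0,1]$ be a smooth cutoff that equals one on $[0,\rho]$ and is supported in the interior of $\mathcal I$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For small $\delta>0$, put $\chi(r)=\chi_0(\log r/\log\delta)$. Then $\chi=1$ for $r\le\delta^2$, $\chi=0$ for $r\ge\delta$, and
$$|r\chi'|+|r^2\chi''|=O(1/|\log\delta|).$$
Define
$$\tilde{\mathsf g}=\mathsf g+h\,dt^2,\qquad h=-\chi(|y|)\,\eta(t)\,\langle(R-R_0)(t)y,y\rangle.$$
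For small $\delta$ this is a smooth Riemannian metric. It is complete, since it agrees with $\mathsf g$ outside a compact set. As $\delta\to0$, we have $h\to0$ in $C^1$ and, uniformly,
$$\partial_{y_i}\partial_{y_j}h=-2\chi\eta\,(R-R_0)_{ij}+o(1).$$

For constant coordinate vectors $X,Y$, the numerator of the sectional curvature of a metric $\mathsf g$ is
$$\partial_X\partial_Y\mathsf g(X,Y)-\tfrac12\partial_X^2\mathsf g(Y,Y)-\tfrac12\partial_Y^2\mathsf g(X,X),$$
plus terms depending continuously on $\mathsf g$ and its first derivatives. Every $2$-plane has a Euclidean orthonormal basis $X,Y$ with $dt(Y)=0$. On $|y|\le\delta$, both metrics are Euclidean up to $o(1)$. Hence the curvatures of this plane satisfy
$$\tilde K=K+s\,\langle(R-R_0)Y,Y\rangle+o(1),\qquad s=\chi\eta\,dt(X)^2\in[0,1].$$
This is within $2m+o(1)$ of $(1-s)\kappa_0+s\langle RY,Y\rangle$, which lies in $[\kappa_l+3m,\kappa_h-3m]$. For small $\delta$, all curvatures of $\tilde{\mathsf g}$ therefore lie in $(\kappa_l,\kappa_h)$.

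On the axis $y=0$, the function $h$ and its first derivatives vanish. So $\gamma$ remains a unit-speed geodesic with the same parallel frame, and the curvature formula holds there without an error term. Taking $X=\partial_t$ shows that its profile on $[0,\rho]$ is $R$. ∎

## Appendix B. Thresholds on Surfaces

The extremal profiles here switch between the two curvature bounds, as in the classical problem of pumping a swing.

*Proof of Proposition 4.3.* We must decide whether $|J|\le z_\bullet$ for all scalar solutions of type $\bullet$ of $J''+KJ=0$ with $-1\le K\le\nu^2$.

On an interval where $J\ne0$, change sign so that $J>0$, and put $m=J'/J$. Define
$$L=\begin{cases}J+J',&m\ge1,\\[4pt] 2\sqrt{\dfrac{J'^2+\nu^2J^2}{1+\nu^2}}\;\exp\displaystyle\int_m^1\frac{du}{\nu^2+u^2},&m\le1.\end{cases}$$
The formulas agree at $m=1$, so $L$ is locally Lipschitz. In the first case $L'=J'-KJ\le L$. In the second, $m'=-K-m^2$ gives
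$$\frac{L'}L=1+\frac{(\nu^2-K)(m-1)}{\nu^2+m^2}\le1.$$
Thus $e^{-t}L$ is nonincreasing on the interval.

Just after a zero of $J$, the limit of $L$ is $|J'|$. Just before a zero, it is $|J'|/\alpha_v$. For type $p$ we have $L(0)=\alpha_p/\alpha_v$. Consequently $e^{-t}|J'(t)|$ is at most $\alpha_\bullet$ at the first positive zero, and it is multiplied by at most $\alpha_v$ from each zero to the next.

Suppose $\alpha_\bullet\le1$. Then also $\alpha_v\le1$, because $\alpha_v<1$ for $\nu\le1$ and $\alpha_v<\alpha_p$ for $\nu\ge1$. So $|J'(t_0)|\le e^{t_0}$ at each positive zero $t_0$. Until the next zero, Sturm comparison gives
$$|J(t)|\le e^{t_0}\sinh(t-t_0)\le\sinh t\le z_\bullet(t).$$
Before the first positive zero, Sturm comparison gives $|J|\le z_\bullet$ directly.

For the converse with type $p$, take $K=\nu^2$ until the first zero and $K=-1$ afterwards. Then $|J(t)|/\cosh t\to\alpha_p$. With type $v$, take $K=-1$ on $[0,T]$, then $K=\nu^2$ until the next zero, and $K=-1$ afterwards. Then $\lim_{t\to\infty}|J(t)|/\sinh t$ tends to $\alpha_v$ as $T\to\infty$.

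So if $\alpha_\bullet>1$, one of these choices gives $|J(\rho)|>z_\bullet(\rho)$ at a finite length $\rho$. Smoothing the jumps of $K$ on sufficiently short intervals preserves this inequality, and Lemma 3.4 completes the proof. ∎
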